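# Justifying $G$-recursion by forgetting unobserved variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dawid and Didelez (2010) give a graphical check under which the consequence of a dynamic treatment strategy can be computed from observational data by $G$-recursion, even when simple stability fails. We give a short, self-contained proof of their theorem. The strategy is run in a modified experiment, in which each unobserved variable is forgotten once it can have no further influence on the response. Forgetting leaves the distribution of the response unchanged, and makes the covariates evolve exactly as in the observational regime. $G$-recursion is then the law of total expectation for this one experiment. The argument covers randomized strategies and zero probabilities, and calls on no general theorem about graph separation.

**Keywords:** Causal inference, $G$-computation, Influence diagram, Sequential back-door criterion, Stability.

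## 1. Introduction

A doctor managing a chronic illness revises the treatment as test results come in. A statistician holding the records of many such patients may wish to predict the outcome under some other rule for making these revisions. The $G$-computation algorithm of Robins (1986) offers an answer: take the law of each new covariate from the records, take the law of each action from the proposed rule, and average. Since the doctor may have acted on unrecorded information, this answer needs justifying.

The justification is immediate under *simple stability*, when each covariate, and the response, has the same distribution given the observed past in both regimes. But the algorithm can give the right distribution for the response while giving the wrong one for the covariates. Pearl and Robins (1995) found a graphical condition ensuring the right answer for static strategies. It was extended to dynamic strategies by Robins (1997) and by Dawid and Didelez (2008, 2010); for a recent version see Bareinboim, Zhang and Lee (2026, §4.3.1). Our subject is Theorem 8.2 of Dawid and Didelez (2010), the main graphical identification theorem of that paper.

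### 1.1. Earlier proofs

The established method changes regime one action at a time. Pearl and Robins (1995) do this with the *do*-calculus. Dawid and Didelez (2010) construct $N+1$ distributions, where $N$ is the number of actions, each observational up to some stage and interventional afterwards. They compare neighbouring distributions by the moralization theorem of Lauritzen et al. (1990), keeping track of which histories are possible under each. The appendix of Dawid and Didelez (2008) has the briefest version known to us. It also relies on the moralization theorem, and assumes that all conditioning events have positive probability. Blach Andersen and Zhao (2025) prove a related theorem, under strict positivity, using one single-world intervention graph (Richardson and Robins, 2013) for each stage.

We instead construct a single distribution, under which simple stability holds and the response has its interventional law. We have not found this construction in the literature, but several of its ingredients are known. The closest precedent is Theorem 8 of Pearl and Robins (1995), stated there without proof. It recasts their criterion as a division of the unobserved past into a part independent of the current action and a part irrelevant to the response. Our Lemma 3.1 is an explicit division of this kind, proved by the factorization argument of Lauritzen et al. (1990). Lemma 3.2 adapts the forward induction used for sequential randomization by Dawid and Didelez (2010, Theorem 6.1), written with the usual inverse probability weights (Robins, Hernán and Brumback, 2000). Summing out non-ancestors of the response, as in Lemma 3.3, is standard; see Tian (2008).

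### 1.2. Overview

Section 2 sets out the problem and the conditions. The whole proof is in §3. Section 4 gives an example and some by-products, and §5 reviews what has been simplified.

## 2. The decision problem

### 2.1. Variables and regimes

We have a finite ordered list of discrete variables, containing actions $A_1,\dots,A_N$ and ending with a response $Y$. For $1\le i\le N+1$, let $L_i$ and $U_i$ be the sets of observed and unobserved variables between $A_{i-1}$ and $A_i$, with the obvious reading at either end and with $L_{N+1}=\{Y\}$. These sets may be interleaved, and any but $L_{N+1}$ may be empty. We write $\overline L_i=(L_1,\dots,L_i)$, and so on, and use lower case for values. The observed history before $A_i$ is
$$H_i:=(\overline L_i,\overline A_{i-1}).$$

The influence diagram $\mathcal D$ is a directed acyclic graph respecting the ordering, with an extra parentless node $\sigma$ whose only children are actions. This node indicates the regime, observational ($o$) or interventional ($e$). We do not count $\sigma$ in parent sets.

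Each variable other than an action has one table of probabilities given its parents, common to both regimes (*extended stability*). Each action $A$ has a table for each regime, depending only on specified subsets $\mathrm{pa}_o(A)$ and $\mathrm{pa}_e(A)$ of its parents. The joint density in a regime is the product of that regime's tables. We denote it by $p$ under $o$ and by $p_e$ under $e$. The graph $\mathcal D_e$ is obtained by dropping $\sigma$ and giving each action its $e$-parents.

We use one elementary fact about such products. If a set of variables is *ancestral*, meaning that it contains the parents of all its members, then its density is the product of its members' tables. To see this, sum out the other variables, latest first. The same argument applies conditionally on an initial segment of the list.

### 2.2. Conditions

The following are the hypotheses of Dawid and Didelez's theorem. They are assumed from now on, for $i=1,\dots,N$.

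**Condition 2.1 (Control strategy).** $\mathrm{pa}_e(A_i)\subseteq H_i$.

We can therefore write the $e$-table of $A_i$, which is known to the analyst, as $\pi_i(a_i\mid h_i)$.

**Condition 2.2 (Parent-child positivity).** For every configuration of $A_i$ and its parents, if the $e$-table is positive then so is the $o$-table.

Averaging the $o$-table over the unobserved parents, given $h_i$, yields
$$p(h_i)\,\pi_i(a_i\mid h_i)>0\ \Longrightarrow\ p(h_i,a_i)>0. \tag{1}$$

Form $\mathcal D_i$ from $\mathcal D$ as follows. Actions before $A_i$ keep only their $o$-parents, and actions after $A_i$ only their $e$-parents. The action $A_i$ keeps all its parents and is the only child of $\sigma$. Let $\mathcal G_i$ be the associated moral ancestral graph: restrict $\mathcal D_i$ to $\sigma,H_i,A_i,Y$ and their ancestors, join any two nodes having a common child, and ignore directions.

**Condition 2.3 (Graphical check).** Every path in $\mathcal G_i$ from $\sigma$ to $Y$ meets $H_i\cup\{A_i\}$.

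### 2.3. $G$-recursion

We want the *consequence* $\mathrm E_e\{k(Y)\}$, for a function $k$ with $\mathrm E_e|k(Y)|<\infty$. Indicator functions give the interventional distribution of $Y$.

Let $\Gamma$ be the set of histories $(\overline l_i,\overline a_i)$, $0\le i\le N$, for which $p(\overline l_i,\overline a_i)\prod_{j\le i}\pi_j(a_j\mid h_j)>0$. $G$-recursion sets $f=0$ outside $\Gamma$. On $\Gamma$ it starts from
$$f(\overline l_N,\overline a_N)=\sum_y k(y)\,p(y\mid\overline l_N,\overline a_N) \tag{2}$$
and works back to the empty history by
$$f(\overline l_{i-1},\overline a_{i-1})=\sum_{l_i}\sum_{a_i}p(l_i\mid\overline l_{i-1},\overline a_{i-1})\,\pi_i(a_i\mid h_i)\,f(\overline l_i,\overline a_i). \tag{3}$$
Its only inputs are the strategy and the observational distribution of the observed variables.

## 3. A forgetful experiment

### 3.1. Construction

Let $R$ consist of $Y$ and its ancestors in $\mathcal D_e$. For $1\le i\le N$ define the set of variables *carried past* $A_i$ as
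$$C_i:=\{\text{unobserved variables before }A_i\text{ having, in }\mathcal D_e,\text{ a child in }R\text{ after }A_i\}.$$
With $C_0=C_{N+1}=\emptyset$, the definition gives
$$C_i\subseteq C_{i-1}\cup U_i. \tag{4}$$

Put $S_i:=(\overline L_i,\overline A_i,C_i)$. Suppose that the actions follow the strategy, but that after $A_i$ Nature remembers only $S_i$, and draws her next variables from their observational distribution given what she remembers. The resulting joint density is
$$q:=\prod_{i=1}^{N+1}p(u_i,l_i\mid s_{i-1})\ \prod_{i=1}^{N}\pi_i(a_i\mid h_i). \tag{5}$$
Where $p(s_{i-1})=0$, choose the conditional distribution arbitrarily. Equation (6) below shows that such values have probability zero under $q$.

### 3.2. Properties

The graphical check is used only once, to show that the observational actions reveal nothing about the carried variables.

**Lemma 3.1.** *Under $p$, the action $A_i$ is independent of $C_i$ given $H_i$.*

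**Proof.** Delete $H_i\cup\{A_i\}$ from $\mathcal G_i$, and let $B$ be the connected component of $\sigma$ in what remains. By Condition 2.3, $Y\notin B$. Each member of $C_i$ has a directed path to $Y$ in $\mathcal D_e$ whose other nodes all come after $A_i$. This path is also in $\mathcal D_i$ and survives the deletion, so $C_i$ lies in $\mathcal G_i$ but outside $B$.

The variables of $\mathcal G_i$ up to and including $A_i$ form an ancestral set for regime $o$, so their density is the product of their $o$-tables. The arguments of any one table are pairwise adjacent in $\mathcal G_i$, so its unobserved arguments are all inside $B$ or all outside. Only the table of $A_i$ involves $a_i$, and its unobserved arguments are inside $B$, since they share the child $A_i$ with $\sigma$. Summing out all the unobserved variables except $C_i$ therefore gives $p(h_i,a_i,c_i)=\phi(h_i,a_i)\,\psi(h_i,c_i)$. $\square$

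Next, the covariates behave under $q$ as they do in the data.

**Lemma 3.2.** *A history $(\overline l_i,\overline a_i)$ has positive probability under $q$ if and only if it is in $\Gamma$. For $1\le i\le N+1$ and $(\overline l_{i-1},\overline a_{i-1})\in\Gamma$,*
$$q(l_i\mid\overline l_{i-1},\overline a_{i-1})=p(l_i\mid\overline l_{i-1},\overline a_{i-1}).$$

**Proof.** Let $w_0=1$ and $w_i=w_{i-1}\,\pi_i(a_i\mid h_i)/p(a_i\mid h_i)$, with $w_i=0$ when $p(h_i,a_i)=0$. These weights involve no unobserved variable. We show by induction that
$$q(s_i)=w_i\,p(s_i)\qquad(0\le i\le N), \tag{6}$$
the case $i=0$ being trivial. Multiply the identity for $i-1$ by $p(u_i,l_i\mid s_{i-1})$ and, using (4), sum out the unobserved variables not in $C_i$. This gives
$$q(h_i,c_i)=w_{i-1}\,p(h_i,c_i). \tag{7}$$
If $i\le N$ it follows that
$$q(s_i)=w_{i-1}\,p(h_i,c_i)\,\pi_i(a_i\mid h_i)=w_i\,p(s_i).$$
The last equality is Lemma 3.1 when $p(h_i,a_i)>0$; otherwise both sides vanish, by (1). This proves (6), and (7) for all $i\le N+1$.

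Summing (6) over $c_i$ gives the first assertion. For the second, sum (7) over $c_i$ and divide by $q(\overline l_{i-1},\overline a_{i-1})=w_{i-1}\,p(\overline l_{i-1},\overline a_{i-1})$. $\square$

Finally, nothing on which the response depends is forgotten too soon.

**Lemma 3.3.** *The variables $R$, and in particular $Y$, have the same distribution under $q$ as under $p_e$.*

**Proof.** Let $R_i:=R\cap(U_i\cup L_i)$. Since $R$ is ancestral in $\mathcal D_e$, the definition of $C_{i-1}$ puts every parent of a member of $R_i$ in $R_i\cup S_{i-1}$. Hence under $p$ the density of $R_i$, given everything up to and including $A_{i-1}$, is the product of the tables of $R_i$, and depends on that past only through $S_{i-1}$. This product therefore equals $p(r_i\mid s_{i-1})$, which by (5) and (6) is the density of $R_i$ given the whole past under $q$.

Under $q$, each action in $R$ likewise follows its $e$-table given the whole past. All these tables involve only members of $R$. By the chain rule, $q(r)$ is the product of the $e$-tables of $R$, which is $p_e(r)$. $\square$

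### 3.3. Identification

**Theorem 3.4** (Dawid and Didelez, 2010, Theorem 8.2). *Under Conditions 2.1–2.3, the $G$-recursion (2)–(3) ends with $f(\emptyset)=\mathrm E_e\{k(Y)\}$.*

**Proof.** By Lemma 3.2 and (5), the coefficients in (2) and (3) are the successive conditional probabilities of the observed variables under $q$, and histories outside $\Gamma$ have $q$-probability zero. By Lemma 3.3, $k(Y)$ is integrable under $q$. The law of total expectation thus gives $f(\overline l_i,\overline a_i)=\mathrm E_q\{k(Y)\mid\overline l_i,\overline a_i\}$ on $\Gamma$. In particular $f(\emptyset)=\mathrm E_q\{k(Y)\}$, which is $\mathrm E_e\{k(Y)\}$ by Lemma 3.3. $\square$

## 4. Example and connexions

### 4.1. A problem without stability

**Example 4.1** (after Pearl and Robins, 1995). Take the ordering $(U_1,A_1,U_2,L_2,A_2,Y)$. Let $L_2$ have parents $U_1,A_1,U_2$, let $Y$ have parents $A_1,U_2,A_2$, and let $U_1$ and $U_2$ have none. Observationally, $A_1$ depends on $U_1$ and $A_2$ on $(A_1,L_2)$. Under the strategy, $A_1$ has no parents and $A_2$ depends only on $A_1$.

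The graphical check holds. Simple stability generally fails, because $U_1$ confounds the effect of $A_1$ on $L_2$. Here $R=\{A_1,U_2,A_2,Y\}$, $C_1=\emptyset$ and $C_2=\{U_2\}$, so
$$q=p(u_1)\,\pi_1(a_1)\,p(u_2,l_2\mid a_1)\,\pi_2(a_2\mid a_1)\,p(y\mid a_1,u_2,a_2).$$
Forgetting $U_1$ gives $L_2$ its confounded distribution $p(l_2\mid a_1)$, which is the one that $G$-recursion uses. This does no harm, since summing out $u_1$ and $l_2$ leaves exactly the interventional density of $R$. $\square$

### 4.2. Connexions

Dawid and Didelez (2010, §8.1) caution that their general conditions need not identify an expected loss involving variables other than $Y$. Under the graphical check, our proof shows that all observed ancestors of the response can be included.

**Corollary 4.1.** *Under Conditions 2.1–2.3, the density*
$$\prod_{i=1}^{N+1}p(l_i\mid\overline l_{i-1},\overline a_{i-1})\prod_{i=1}^{N}\pi_i(a_i\mid h_i)$$
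*has the same margin as $p_e$ on the observed members of $R$. If every $L_i$ is contained in $R$, then simple stability holds.*

**Proof.** By Lemma 3.2 this is the density of the observed variables under $q$, so the first assertion follows from Lemma 3.3. If every $L_i\subseteq R$, adjoin all the actions to $R$. By Condition 2.1 the enlarged set is still ancestral in $\mathcal D_e$, and the sets $C_i$ are unchanged, so the proof of Lemma 3.3 applies to it. Thus $q$ and $p_e$ agree on all the observed variables, and Lemma 3.2 becomes simple stability. $\square$

The second assertion is the distributional conclusion of Theorem 2 of Dawid and Didelez (2008). They reach it by establishing the corresponding graph separations, through a separate induction on paths.

The construction also explains the place of sequential randomization, under which $A_i$ is independent of all of $\overline U_i$ given $H_i$. Lemma 3.2 uses only (1), (4) and the conclusion of Lemma 3.1, so in that case we may take $C_i=\overline U_i$ for $i\le N$. Nothing is then forgotten, $q=p_e$, and Lemma 3.2 again gives simple stability.

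## 5. Discussion

### 5.1. What has been simplified?

One distribution, given by formula (5), replaces the chain of $N+1$ intermediate regimes. The comparisons between neighbouring regimes disappear, along with their separate classes of possible histories and the abstract recursion lemma that links them (Dawid and Didelez, 2010, Lemma 8.1). The recursion needs no verification of its own, since every value of $f$ on $\Gamma$ is a conditional expectation under the same law.

Null events cannot be avoided when a strategy is non-randomized, and here they are all handled by identity (6). The graph has to deliver only an ordinary conditional independence in the observational distribution, between an action and some of its predecessors. This is proved directly, without the general moralization theorem, conditional independence for regime indicators, the *do*-calculus or potential responses.

### 5.2. Interpretation

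The graphical check can look like a route to identification quite different from sequential randomization. The proof shows that it amounts to sequential randomization with respect to those unobserved variables that can still affect the response. Once the others are forgotten, the elementary argument for sequential randomization applies.
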